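# Learnability of Gaussians with Location-Dependent Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian kernel can be given a different covariance matrix at each point of the input space. Ying and Zhou (2007) proved that the reproducing kernel Hilbert space unit balls of Gaussians with constant diagonal covariances together form a uniform Glivenko-Cantelli (uGC) class. We show that "constant" can be weakened to "Lipschitz", in an affine invariant sense, for full covariance matrices and without upper or lower bounds on the variances. No weaker modulus of continuity suffices. We also determine the rate of uniform convergence for $m$ samples in $\mathbb R^n$. For diagonal covariances its exact order is $\sqrt{\log\log m/m}$ when $n=1$, $\sqrt{\log m/m}$ when $n=2$, and $m^{-1/n}$ when $n\ge3$. For full covariances and $n\ge 2$ it is $m^{-1/(2n-2)}$ up to a logarithmic factor. With $n/2$ derivatives the diagonal rate improves to $O(\sqrt{\log m/m})$, whereas no number of derivatives improves the exponent for full covariances.

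**Keywords:** nonstationary Gaussian kernel, flexible variances, Glivenko-Cantelli class, Rademacher average, regularization scheme, maximal function

## 1. Introduction

Let $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from a distribution $\rho$ on $X\times Y$. Given a loss $V:Y\times\mathbb R\to\mathbb R_+$, a learning algorithm seeks a function with small error $\mathcal E(f)=\int V(y,f(x))\,d\rho$. It has access only to the empirical error $\mathcal E_{\mathbf z}(f)=\frac1m\sum_iV(y_i,f(x_i))$. To compare the two, one needs a law of large numbers that is uniform over the possible outputs.

A class $\mathcal H$ of functions on $X$ is *uniform Glivenko-Cantelli*, or uGC (Dudley et al., 1991), if for every $\eta>0$

$$\lim_{\ell\to\infty}\sup_\mu\Pr\Big\{\sup_{m\ge\ell}\sup_{f\in\mathcal H}\Big|\frac1m\sum_{i=1}^mf(x_i)-\int f\,d\mu\Big|>\eta\Big\}=0.$$

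Here $\mu$ ranges over the Borel probability measures on $X$, and the $x_i$ are independent with law $\mu$. We measure the speed of convergence by the Rademacher averages

$$\widehat R_{\mathbf x}(\mathcal H)=\mathbb E\sup_{f\in\mathcal H}\frac1m\sum_{i=1}^m\varepsilon_if(x_i),\qquad R_m(\mathcal H)=\sup_{\mathbf x\in X^m}\widehat R_{\mathbf x}(\mathcal H),$$

where the $\varepsilon_i$ are independent uniform signs. If $\mathcal H=-\mathcal H$ consists of continuous functions bounded by 1, then

$$\frac{R_m(\mathcal H)}{2e}-\frac1{2\sqrt m}\le\sup_\mu\mathbb E\sup_{f\in\mathcal H}\Big|\frac1m\sum_{i=1}^mf(x_i)-\int f\,d\mu\Big|\le2R_m(\mathcal H),\tag{1}$$

and $\mathcal H$ is uGC exactly when $R_m(\mathcal H)\to0$. Appendix A recalls these standard facts.

### 1.1 Regularization over a Set of Kernels

Write $\mathcal H_K$ for the reproducing kernel Hilbert space of a kernel $K$ on $X$. A set of kernels $\{K^S\}_{S\in\mathcal S}$ and a parameter $\lambda>0$ define the scheme

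$$\inf_{S\in\mathcal S}\ \inf_{f\in\mathcal H_{K^S}}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_{K^S}^2\big\}.\tag{2}$$

Its output lies in a multiple of the hypothesis set

$$\mathcal H(\mathcal S)=\bigcup_{S\in\mathcal S}\{f\in\mathcal H_{K^S}:\|f\|_{K^S}\le1\}.$$

The main theorem of Ying and Zhou (2007, Theorem 3) says that this set is uGC for the kernels $\exp\{-(x-y)^TS^{-1}(x-y)\}$, where $S$ runs over the positive diagonal matrices. Their estimates give the rate $m^{-1/4}$ up to logarithms.

Srebro and Ben-David (2006) bounded the pseudo-dimension $d$ of this set of kernels by $n$, and by $n(n+1)/2$ when $S$ is any positive definite matrix. The Rademacher chaos bound of Ying and Campbell (2010) then gives $R_m=O(\sqrt{d/m})$, which is optimal in $m$. Sriperumbudur (2016) obtained the rate $m^{-1/2}$ for further families, again from VC-type conditions on the kernels. In these results a Gaussian uses the same covariance throughout $X$.

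### 1.2 uGC Property for Gaussians with Location-Dependent Variances

Our first purpose is to let the covariance depend on the location, and to find out how rapidly it may vary. We use the nonstationary Gaussians of Gibbs (1997), Higdon et al. (1999) and Paciorek and Schervish (2006).

**Definition 1** *A variance field is a map $S$ from $\mathbb R^n$ to the symmetric positive definite $n\times n$ matrices. It induces the norms $|v|_x=(v^TS(x)^{-1}v)^{1/2}$ and, with $\bar S=\frac12(S(x)+S(y))$, the kernel*

$$K^S(x,y)=\frac{(\det S(x)\det S(y))^{1/4}}{(\det\bar S)^{1/2}}\exp\{-(x-y)^T\bar S^{-1}(x-y)\}.$$

Thus $K^S(x,x)=1$, and a constant field gives the ordinary Gaussian. Below, $\preceq$ is the positive semidefinite order.

**Definition 2** *For $L>0$, let $\mathcal S_L^1$ be the set of fields satisfying*

$$S(y)\preceq(1+L|y-x|_x)^2S(x)\qquad\text{for all }x,y\in\mathbb R^n.\tag{3}$$

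*For an integer $s\ge2$, let $\mathcal S_L^s$ consist of the $C^s$ fields in $\mathcal S_L^1$ whose directional derivatives satisfy*

$$\pm\partial_v^jS(x)\preceq L|v|_x^j\,S(x)\qquad\text{for all }x,v\in\mathbb R^n,\ 2\le j\le s.\tag{4}$$

*The set of diagonal fields in $\mathcal S_L^s$ is denoted by $\mathcal A_L^s$.*

For $S=\sigma^2I$, condition (3) says precisely that $\sigma$ is $L$-Lipschitz. It also holds for $S=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ when each $\sigma_j$ is an $L$-Lipschitz function of the $j$th coordinate. Every constant field satisfies (3) and (4). Hence each set $\mathcal H(\mathcal A_L^s)$, and each set $\mathcal H(\mathcal S_L^s)$, contains the hypothesis set of Ying and Zhou.

From now on $m\ge3$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n$, $L$ and $s$.

**Theorem 3** *For every $n\ge1$, $X\subseteq\mathbb R^n$ and $L>0$, the set $\mathcal H(\mathcal S_L^1)$ is uGC. If $n\ge2$ and $s\ge1$, then*

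$$c\,m^{-\frac1{2n-2}}\le R_m(\mathcal H(\mathcal S_L^s))\le C\,m^{-\frac1{2n-2}}\log^2m.$$

*The upper bound holds for every $X$, and the lower bound holds whenever $X$ has an interior point.*

The Lipschitz hypothesis is the exact threshold, even for isotropic variances.

**Theorem 4** *Let $X$ have an interior point. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Let $\mathcal S_\omega$ consist of the fields $\sigma^2I$ with $\sigma>0$ and $|\sigma(x)-\sigma(y)|\le\omega(|x-y|)$. Then $\mathcal H(\mathcal S_\omega)$ is uGC if and only if $\sup_{t>0}\omega(t)/t<\infty$.*

Our second purpose is to determine the rate for diagonal covariances, the case treated by Ying and Zhou.

**Theorem 5** *The upper bounds below hold for every $X\subseteq\mathbb R^n$, and the lower bounds hold whenever $X$ has an interior point.*

*(a) We have $c\,r_n(m)\le R_m(\mathcal H(\mathcal A_L^1))\le C\,r_n(m)$, where*

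$$r_1(m)=\sqrt{\frac{\log\log m}m},\qquad r_2(m)=\sqrt{\frac{\log m}m},\qquad r_n(m)=m^{-1/n}\quad(n\ge3).$$

*(b) For every $s\ge1$,*

$$c\big(m^{-s/n}+m^{-1/2}\big)\le R_m(\mathcal H(\mathcal A_L^s))\le C\Big(m^{-s/n}+\sqrt{\frac{\log m}m}\Big).$$

When $s\ge n/2$, choosing $n$ variance functions therefore costs at most a factor $C\sqrt{\log m}$ more than using one fixed kernel. If the principal axes may also turn, Theorem 3 shows that a curse of dimensionality remains for every $s$.

The lower bounds in (a) decay more slowly than $m^{-1/2}$. So the kernels indexed by $\mathcal A_L^1$ have infinite pseudo-dimension, and the pseudo-dimension bounds of Section 1.1 do not apply to them. Our gain over those bounds is in the size of the hypothesis set, since their rate for constant fields is already optimal.

Section 2 states two consequences for the scheme (2). Section 3 splits a sample into cells on which the variance is nearly constant. Section 4 adds up the contributions of the cells and proves the upper bounds. Section 5 proves the lower bounds and Theorem 4, and Section 6 verifies the examples.

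## 2. Consequences for Error Analysis: Two Examples

Let $f_{\mathbf z,\lambda}$ be a measurably chosen approximate solution of (2). We require its objective value to be within $1/m$ of the infimum and no larger than that of $f=0$. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all measurable functions. As in Ying and Zhou (2007), the approximation ability of the scheme is measured as follows.

**Definition 6** *The regularization error is*

$$\mathcal D(\lambda)=\inf_{S\in\mathcal S}\inf_{f\in\mathcal H_{K^S}}\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|_{K^S}^2\}.$$

Both examples use $\mathcal S=\mathcal A_L^s$ with $s\ge n/2$.

**Example 1** *Let $V(y,t)=(y-t)^2$, and let $X$ and $Y$ be bounded. Suppose the regression function $f_\rho$ extends to a $C^s$ function $f_\rho\ge1$ on $\mathbb R^n$ whose derivatives of orders $0,\dots,s$ are bounded. Then $\mathcal D(\lambda)=O(\lambda\log^{n/2}(1/\lambda))$ as $\lambda\to0$. For $\lambda=m^{-1/4}$,*

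$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_{L^2_{\rho_X}}^2=O\big(m^{-1/4}\log^{n/2}m\big).$$

Here $\rho_X$ is the marginal on $X$, and the condition $f_\rho\ge1$ can be arranged by shifting the outputs. The regularization error is nearly linear in $\lambda$ although $f_\rho$ has finite smoothness. The corresponding estimates of Ying and Zhou (2007, Proposition 22) have exponents below 1.

The next example uses the separation condition of Chen et al. (2004). Write $\mathcal R$ for the misclassification error.

**Example 2** *Let $Y=\{-1,1\}$ and $V(y,t)=(1-yt)_+$. Suppose some $f_0\in\mathcal H(\mathcal S)$ satisfies $yf_0(x)>0$ almost surely and $\rho_X\{|f_0|<t\}=O(t^\theta)$, with $\theta>0$. For $\lambda=(\log m/m)^{\frac{2+\theta}{2+3\theta}}$,*

$$\mathbb E\,\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})=O\big((\log m/m)^{\frac\theta{2+3\theta}}\big).$$

This is the exponent that the bound $R_m=O(m^{-1/2})$ yields for constant variances. Here it holds with the separating function taken from the larger set.

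The learning rates in these examples are illustrations and are not claimed to be optimal. For regression with separately tuned widths, faster rates are known (Eberts and Steinwart, 2013).

## 3. Reducing the Hypothesis Set to Cells

For a positive definite matrix $A$, put

$$\phi_{x,A}(u)=(4/\pi)^{n/4}(\det A)^{-1/4}\exp\{-2(u-x)^TA^{-1}(u-x)\}.$$

Let $t_1^2,\dots,t_n^2$, with $t_i>0$, be the eigenvalues of $A^{-1}B$. A Gaussian integral gives, in $L^2(\mathbb R^n)$,

$$\langle\phi_{x,A},\phi_{y,B}\rangle=\prod_{i=1}^n\Big(\frac{2t_i}{1+t_i^2}\Big)^{1/2}\exp\{-2(x-y)^T(A+B)^{-1}(x-y)\}.\tag{5}$$

So $x\mapsto\phi_{x,S(x)}$ is a feature map for $K^S$. Consequently (Steinwart and Christmann, 2008, Theorem 4.21), the unit ball of $\mathcal H_{K^S}$ consists of the restrictions to $X$ of the functions

$$f(x)=\langle g,\phi_{x,S(x)}\rangle,\qquad\|g\|_2\le1.\tag{6}$$

An invertible affine change of variable with linear part $P$ carries a field $S$ to $PSP^T$. It preserves (3) and (4), and acts unitarily on $g$ in (6). Translations and dilations also preserve diagonality.

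Write $E_x(t)=\{u:|u-x|_x\le t\}$. The following lemma shows that our norms vary slowly in the sense of Hörmander (1979). The covering built from it below is the usual one for such metrics.

**Lemma 7** *Let $S\in\mathcal S_L^1$ and $t\le1/(3L)$. If $E_x(t)$ meets $E_z(t)$, then $\frac12|v|_z\le|v|_x\le2|v|_z$ for all $v$, and $|x-z|_z\le3t$.*

**Proof** Let $a=\max_{v\ne0}|v|_x/|v|_z$. Passing through a common point gives $|z-x|_x\le(1+a)t$. By (3),

$$a\le1+L|z-x|_x\le1+(1+a)/3.$$

Hence $a\le2$ and $|z-x|_x\le3t$. Now exchange $x$ and $z$. ■

The classes grow with $L$, so for the upper bounds we assume $L\ge1$. Set $\tau=1/(45nL)$ and $Q=(-2,2)^n$, and fix a sample $\mathbf x$.

To each nonempty $G\subseteq\{1,\dots,m\}$ we attach coordinates that do not depend on the field. Fix $i_0\in G$, and let $r$ be the dimension of the span of the vectors $x_i-x_{i_0}$, $i\in G$. Among these vectors choose $e_1,\dots,e_r$ spanning a parallelotope of maximal $r$-dimensional volume. Put

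$$T_G(w)=x_{i_0}+\sum_{j\le r}w_je_j,\qquad w\in\mathbb R^n.$$

By Cramer's rule, for $i\in G$ we have $x_i=T_G(w^{G,i})$ with a point $w^{G,i}\in[-1,1]^r\times\{0\}^{n-r}$. Define

$$Z_G=\sup\Big\{\sum_{i\in G}\varepsilon_iu(w^{G,i}):\|u\|_{W^{s,\infty}(Q)}\le1\Big\}.$$

The norm is the largest supremum norm of a derivative of order at most $s$.

**Proposition 8** *There is a family $\mathcal G$ of nonempty subsets of $\{1,\dots,m\}$, depending only on $\mathbf x$, with $\log|\mathcal G|\le C\log m$ and the following property. For each $S\in\mathcal S_L^s$ there are a partition of $\{1,\dots,m\}$ into $G_1,\dots,G_N\in\mathcal G$ and points $z_1,\dots,z_N$ with pairwise disjoint $E_{z_k}(\tau)$, such that every function (6) satisfies*

$$\sum_{i=1}^m\varepsilon_if(x_i)\le C\sum_{k=1}^Na_kZ_{G_k},\qquad a_k:=\langle|g|,\psi_k\rangle,\quad\psi_k:=\phi_{z_k,8S(z_k)}.\tag{7}$$

*If $n=1$ and $x_1\le\dots\le x_m$, each $G_k$ is a union of at most 22 intervals of integers.*

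**Proof** Choose a maximal set of sample points $z_k$ whose ellipsoids $E_{z_k}(\tau)$ are disjoint. By maximality and Lemma 7, the sets $B_k=E_{z_k}(3\tau)$ cover the sample. Put

$$G_k=\Big\{i:x_i\in B_k\setminus\bigcup_{l<k}B_l\Big\},$$

and afterwards discard the indices $k$ for which $G_k$ is empty.

Suppose $B_l$ meets $B_k$. By Lemma 7, $E_{z_l}(\tau)$ lies in $E_{z_k}(11\tau)$ and contains a translate of $E_{z_k}(\tau/2)$. Comparing volumes, there are at most $22^n$ such $l$, including $k$.

Let $\mathcal G$ consist of all nonempty index sets cut out by one ellipsoid with fewer than $22^n$ ellipsoids removed. Then $G_k\in\mathcal G$, and the claim for $n=1$ follows as well. Ellipsoids are sublevel sets of quadratic polynomials, so their VC-dimension is at most $\binom{n+2}2$. Sauer's lemma gives $\log|\mathcal G|\le C\log m$.

To prove (7), fix $k$ and change variables so that $z_k=0$ and $S(0)=I$. Let $U$ be the Euclidean ball of radius $1/(3L)$ about 0. Lemma 7 gives $\frac14I\preceq S\preceq4I$ on $U$. For $x,y\in U$ we have $L|y-x|_x\le2L|y-x|\le2$, so (3) yields

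$$S(y)-S(x)\preceq32L|y-x|\,I.$$

Thus $S$ is Lipschitz on $U$. Its derivatives of orders $2,\dots,s$ are bounded there by (4) and polarization.

On the convex set $\{|x|\le1,\ \frac14I\preceq A\preceq4I\}$, each derivative of $\phi_{x,A}(u)$ with respect to $(x,A)$ of order at most $s$ is bounded by

$$C(1+|u|)^{2s}e^{-|u-x|^2/2}\le Ce^{-|u|^2/4}\le C\psi_k(u).$$

The chain rule therefore gives $\|f\|_{W^{s,\infty}(U)}\le Ca_k$.

In these coordinates the vectors $e_j$ attached to $G_k$ have length at most $6\tau$. So $T_{G_k}(Q)$ lies in the ball of radius $3\tau+12n\tau\le1/(3L)$, and $\|f\circ T_{G_k}\|_{W^{s,\infty}(Q)}\le Ca_k$. Hence $\sum_{i\in G_k}\varepsilon_if(x_i)\le Ca_kZ_{G_k}$. Summing over $k$ proves (7). ■

The estimate for a single cell is classical. Appendix A proves it by the Fourier method of Bobkov and Ledoux (2021).

**Lemma 9** *If $|G|=k$, then $\mathbb EZ_G\le C\big(k^{1-s/n}+\sqrt{k\log(2k)}\big)$.*

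We need it for all cells at once.

**Lemma 10** *There is a random variable $\Theta\ge1$ with $\mathbb E\Theta\le C\sqrt{\log m}$ such that*

$$Z_G\le C|G|^{1-s/n}+\Theta\sqrt{|G|}\qquad\text{for all }G\in\mathcal G.$$

**Proof** Changing one sign changes $Z_G$ by at most 2. The bounded differences inequality gives $\Pr\{Z_G-\mathbb EZ_G>t\sqrt{|G|}\}\le e^{-t^2/2}$. By a union bound, $\max_{G\in\mathcal G}(Z_G-\mathbb EZ_G)_+/\sqrt{|G|}$ has expectation at most $C\sqrt{\log m}$. Let $\Theta$ be this maximum plus $C\sqrt{\log m}$, and apply Lemma 9. ■

## 4. Lipschitz Variances Provide uGC Hypothesis Sets

It remains to control the amplitudes $a_k$ in (7). For this we use only that the ellipsoids $E_{z_k}(\tau)$ are disjoint. Write $S_k=S(z_k)$ and $\nu_k=(\det S_k)^{1/2}$. The volume of $E_{z_k}(\tau)$ is a constant multiple of $\nu_k$.

### 4.1 Diagonal Fields

**Lemma 11** *If $S$ is diagonal, then $\sum_ka_k^2\le C$.*

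**Proof** Let $\mathcal Mg(w)$ be the supremum of the averages of $|g|$ over axis-parallel boxes containing $w$. The strong maximal theorem (Jessen et al., 1935) states that $\|\mathcal Mg\|_2\le C\|g\|_2$.

For $t\ge1$, the ellipsoid $E_{z_k}(t)$ lies in an axis-parallel box of volume $(2t)^n\nu_k$. Hence, for every $w\in E_{z_k}(\tau)$,

$$a_k\le C\nu_k^{-1/2}\sum_{t=1}^\infty e^{-(t-1)^2/4}\int_{E_{z_k}(t)}|g|\le C\nu_k^{1/2}\mathcal Mg(w).$$

Thus $a_k^2\le C\int_{E_{z_k}(\tau)}(\mathcal Mg)^2$. Sum over the disjoint ellipsoids. ■

On the line we also need the square variation of a random walk. Write $\varepsilon(J)=\sum_{i\in J}\varepsilon_i$. Let $W_m$ be the maximum of $(\sum_J\varepsilon(J)^2)^{1/2}$ over the partitions of $\{1,\dots,m\}$ into intervals $J$. For $m=2^q$, let $W_m'$ be the same maximum over partitions into dyadic intervals.

The order of $W_m$ was found by Qian (1998), and its exact asymptotics by Lewko and Lewko (2011). Appendix A proves the version we use.

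**Lemma 12** *We have $\mathbb EW_m\le C\sqrt{m\log\log m}$. For all large $m=2^q$ we have $\mathbb EW_m'\ge c\sqrt{m\log\log m}$.*

**Proof of the upper bounds in Theorem 5.** By (7), the Cauchy-Schwarz inequality and Lemmas 10 and 11, every $f\in\mathcal H(\mathcal A_L^s)$ satisfies

$$\sum_i\varepsilon_if(x_i)\le C\Big(\sum_kZ_{G_k}^2\Big)^{1/2}\le C\Big(\sum_k|G_k|^{2-2s/n}\Big)^{1/2}+C\Theta\sqrt m.\tag{8}$$

The last sum is at most $m^{2-2s/n}$ if $s\le n/2$, and at most $m$ otherwise. The resulting bound does not depend on $f$ or $S$. Taking expectations proves the upper bound in (b), and in (a) for $n\ge2$.

For $n=1$, order the sample. If $u$ is admissible in the definition of $Z_G$, the sequence $(u(w^{G,i}))_{i\in G}$ is bounded by 1 and has total variation at most 2. Summation by parts on each interval of $G_k$ gives $Z_{G_k}\le66\max_J|\varepsilon(J)|$, where $J$ runs over the intervals contained in $G_k$. So $\sum_kZ_{G_k}^2\le CW_m^2$. The first inequality in (8) and Lemma 12 finish the proof. ■

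### 4.2 General Fields

Disjoint ellipsoids with different orientations can have dilates that overlap heavily, so we need a substitute for Lemma 11. We expand an $L^2$ norm into pairs, as Córdoba (1977) did for rectangles. We then charge each pair to the ellipsoid of larger diameter, which saves one dimension in a volume count.

The resulting exponent matches the one for directional maximal averages (Demeter, 2011; Di Plinio and Parissis, 2018). We do not use those results. Our ellipsoids have arbitrary sizes and shapes.

**Lemma 13** *Let $n\ge2$. For every set $J$ of $p\ge1$ indices,*

$$\Big\|\sum_{k\in J}\psi_k\Big\|_2\le C\,p^{1-\frac1{2n-2}}\log(2p).$$

**Proof** For a pair $j,k$, let $t_i^2$ be the eigenvalues of $S_j^{-1}S_k$, and put

$$r_{jk}=(1+\max_it_i^2)^{1/2},\qquad d_{jk}^2=(z_j-z_k)^T(S_j+S_k)^{-1}(z_j-z_k).$$

Since $\prod_it_i=\nu_k/\nu_j$, formula (5) gives

$$\Gamma_{jk}:=\langle\psi_j,\psi_k\rangle\le2^{n/2}(\nu_k/\nu_j)^{1/2}\,r_{jk}^{-1}\,e^{-d_{jk}^2/4}.\tag{9}$$

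For $b\in\mathbb Z$, let $J_b=\{k\in J:2^b\le\nu_k<2^{b+1}\}$ and $F_b=\sum_{k\in J_b}\psi_k$.

*Comparable volumes.* Fix $j\in J_b$. Consider only those $k\in J_b$ with $\|S_k\|\le\|S_j\|$ in operator norm. For such $k$,

$$S_j+S_k\preceq r_{jk}^2S_j\qquad\text{and}\qquad S_j+S_k\preceq2\|S_j\|\,I.$$

If $u\in E_{z_k}(\tau)$, then $u-z_j$ has length at most $d_{jk}+1$ in the norm given by $(S_j+S_k)^{-1}$. Therefore, when $r_{jk}\le R$ and $d_{jk}+1\le D$,

$$|u-z_j|_{z_j}\le RD\qquad\text{and}\qquad|u-z_j|\le\sqrt2\,D\,\|S_j\|^{1/2}.$$

Use the second inequality along the longest principal axis of $S_j$, and the first along the other $n-1$ axes. All these $E_{z_k}(\tau)$ then lie in one box of volume $CD^nR^{n-1}\nu_j$. They are disjoint and each has volume at least $c\nu_j$. So there are at most $CD^nR^{n-1}$ of them.

If $\Gamma_{jk}\ge\eta$ and $l\le d_{jk}<l+1$, then (9) forces $r_{jk}\le Ce^{-l^2/4}/\eta$. The number of our indices $k$ with $\Gamma_{jk}\ge\eta$ is thus at most

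$$C\sum_{l\ge0}(l+2)^n\big(e^{-l^2/4}/\eta\big)^{n-1}\le C\eta^{-(n-1)}.$$

Hence the $i$th largest of these $\Gamma_{jk}$ is at most $Ci^{-1/(n-1)}$, and their sum is at most $Cp^{1-\frac1{n-1}}\log(2p)$. Each pair in $J_b$ is counted in at least one order, so

$$\|F_b\|_2^2\le C|J_b|\,p^{1-\frac1{n-1}}\log(2p).\tag{10}$$

*Different volumes.* Suppose $j\in J_b$ and $k\in J_{b'}$ with $|b-b'|>1+2\log_2p$. Then (9) and the symmetry of $\Gamma$ give $\Gamma_{jk}\le2^{n/2}/p$. These pairs contribute at most $Cp$ in total.

For the other pairs $(b,b')$ use $2\langle F_b,F_{b'}\rangle\le\|F_b\|_2^2+\|F_{b'}\|_2^2$. With (10) we obtain

$$\Big\|\sum_bF_b\Big\|_2^2\le Cp+C\log(2p)\sum_b\|F_b\|_2^2\le Cp^{2-\frac1{n-1}}\log^2(2p).\qquad■$$

**Proof of the uGC property and the upper bound in Theorem 3.** For $n=1$ every field is diagonal, so the upper bound of Theorem 5 applies. Let $n\ge2$. Since $\mathcal S_L^s\subseteq\mathcal S_L^1$, we may take $s=1$.

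Apply Lemma 13 to the indices of the $p$ largest amplitudes. As $\|g\|_2\le1$, the $p$th largest amplitude is at most $Cp^{-1/(2n-2)}\log(2p)$. Since $N\le m$ and $n\le2n-2$,

$$\Big(\sum_ka_k^n\Big)^{1/n}\le Cm^{\frac1n-\frac1{2n-2}}(\log m)^{1+\frac1n}.$$

Lemma 10 gives $Z_G\le C\Theta|G|^{1-1/n}$. By (7) and Hölder's inequality,

$$\sum_i\varepsilon_if(x_i)\le C\Theta\Big(\sum_ka_k^n\Big)^{1/n}m^{1-\frac1n}\le C\Theta\,m^{1-\frac1{2n-2}}(\log m)^{3/2}.$$

Taking the supremum over $f$ and then the expectation proves the upper bound. In particular $R_m\to0$, so the set is uGC. ■

## 5. Lower Bounds for Rademacher Averages

In this section $L>0$ is arbitrary. After a translation and a dilation, $X$ contains the closed unit ball. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ with $\chi(0)=1$, supported in the ball of radius $1/3$.

A sample of $m$ equal points gives $R_m\ge\mathbb E|\frac1m\sum_i\varepsilon_i|\ge cm^{-1/2}$. It is therefore enough to prove the other lower bounds for large $m$.

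We use the contraction principle (Ledoux and Talagrand, 1991, Section 4.2). For a bounded set $T\subset\mathbb R^m$ and $\Lambda$-Lipschitz functions $\Psi_i$, it states that

$$\mathbb E\sup_{t\in T}\sum_i\varepsilon_i\Psi_i(t_i)\le\Lambda\,\mathbb E\sup_{t\in T}\sum_i\varepsilon_it_i.\tag{11}$$

### 5.1 Isotropic Fields

The hypothesis set is locally at least as rich as the set of variance functions.

**Lemma 14** *Let $\mathbf x$ lie in the ball of radius $b\le1$ about 0. Let $\mathcal U$ be a set of functions $u:\mathbb R^n\to[0,1]$ such that $b^2(1+u)I\in\mathcal S$. Then $\widehat R_{\mathbf x}(\mathcal U)\le C_n\widehat R_{\mathbf x}(\mathcal H(\mathcal S))$, where $C_n$ depends only on $n$.*

**Proof** Take $g=\phi_{0,3b^2I}$ in (6). By (5), $\mathcal H(\mathcal S)$ contains $f_u(x)=F(x/b,u(x))$, where

$$F(y,t)=\Big(\frac{2\sqrt{3(1+t)}}{4+t}\Big)^{n/2}\exp\Big\{-\frac{2|y|^2}{4+t}\Big\}.$$

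For $|y|\le1$ and $0\le t\le1$ we have $\partial_t\log F\ge n/40$, and $F$ is bounded below by a positive constant. Hence $u(x_i)=\Psi_i(f_u(x_i))$ for $C_n$-Lipschitz functions $\Psi_i$ that do not depend on $u$. Apply (11). ■

**Proof of Theorem 4.** If $\omega(t)\le Lt$, then $\mathcal S_\omega\subseteq\mathcal S_L^1$ and Theorem 3 applies. Otherwise concavity gives $\omega(t)/t\to\infty$ as $t\to0$, a property unaffected by our dilation.

Fix distinct points $y_1,\dots,y_m$ in the unit ball. For each $J\subseteq\{1,\dots,m\}$, choose a Lipschitz $u_J:\mathbb R^n\to[0,1]$ with $u_J(y_i)=\mathbf 1_J(i)$. Let $\Lambda\ge1$ be a common Lipschitz constant, and choose $b\le1$ with $\omega(b)\ge\Lambda b$. Then $\sigma_J(x)=b\sqrt{1+u_J(x/b)}$ satisfies

$$|\sigma_J(x)-\sigma_J(y)|\le\Lambda\min\{|x-y|,b\}\le\omega(|x-y|).$$

Lemma 14 with $x_i=by_i$ gives $R_m(\mathcal H(\mathcal S_\omega))\ge1/(2C_n)$ for every $m$. So the set is not uGC. ■

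**Proof of the lower bounds in Theorem 5.** There is $c_0\in(0,1/2]$ such that $(1+u)I\in\mathcal A_L^s$ whenever $u:\mathbb R^n\to[0,1]$ is smooth with derivatives of orders $1,\dots,s$ bounded by $c_0$. For $s=1$ it suffices that $u$ be $c_0$-Lipschitz.

*Part (b), and part (a) for $n\ge3$.* Choose $m$ points in the unit ball at mutual distances at least $\delta=cm^{-1/n}\le1$. For small $c_1>0$, all the functions

$$u_J(x)=c_1\delta^s\sum_{i\in J}\chi((x-x_i)/\delta)$$

are admissible. The choice $J=\{i:\varepsilon_i=1\}$ shows that their Rademacher average is at least $c_1\delta^s/2$. Lemma 14 gives $R_m\ge cm^{-s/n}$.

*Part (a) for $n=2$.* Let $\mathbf x,\mathbf x'$ be independent uniform samples from a fixed square in the unit disc. The theorem of Ajtai et al. (1984) states that

$$\mathbb E\min_\pi\sum_i|x_i-x'_{\pi(i)}|\ge c\sqrt{m\log m},$$

where $\pi$ runs over permutations. By Kantorovich-Rubinstein duality, the minimum equals $\sup_u\sum_i(u(x_i)-u(x_i'))$ over 1-Lipschitz functions $u$. After shifting and truncating, we may assume $0\le u\le2$.

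Let $\mathcal U$ consist of the $c_0$-Lipschitz functions with values in $[0,1]$. Symmetrization bounds the expected minimum by $2mc_0^{-1}\mathbb E\widehat R_{\mathbf x}(\mathcal U)$. Lemma 14 now applies.

*Part (a) for $n=1$.* By Jensen's inequality $mR_m$ is nondecreasing, so we may take $m=2^q$. Let $0<\kappa\le\frac12\min\{1,L\}$. Take as sample the points $\sum_{t=1}^qb_t\kappa^{2t}$, with $b_t\in\{0,1\}$, in increasing order.

A dyadic interval of indices of depth $t$ fixes the first $t$ digits. Its points are within $2\kappa^{2t+2}$ of each other, and at distance at least $\kappa^{2t}/2$ from all other sample points.

Given a dyadic partition, put $\sigma_i=\kappa^{2t+1}$ when $i$ lies in a part of depth $t$. Within a part, $|x_i-x_j|\le2\kappa\sigma_i$. For $i,j$ in different parts,

$$|x_i-x_j|\ge\max\{\sigma_i,\sigma_j\}/(2\kappa).$$

Hence $\sigma(x)=\min_i(\sigma_i+L|x-x_i|)$ is positive, $L$-Lipschitz, and equal to $\sigma_i$ at $x_i$.

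For $S=\sigma^2$, the entry $K^S(x_i,x_j)$ is at least $e^{-4\kappa^2}$ within a part and at most $e^{-1/(4\kappa^2)}$ between parts. So, as $\kappa\to0$,

$$\sup_{\|f\|_{K^S}\le1}\sum_i\varepsilon_if(x_i)=\Big(\sum_{i,j}\varepsilon_i\varepsilon_jK^S(x_i,x_j)\Big)^{1/2}\longrightarrow\Big(\sum_J\varepsilon(J)^2\Big)^{1/2},$$

where $J$ runs over the parts. There are finitely many partitions, and the sample does not depend on the partition. Thus $mR_m\ge\mathbb EW_m'$, and Lemma 12 completes the proof. ■

### 5.2 Fields with Turning Axes

We let long thin Gaussians point at a common center. This is the standard "bush" example for Nikodym maximal functions.

**Proof of the lower bound in Theorem 3.** For $\ell,\delta\in(0,1]$, let $S_0(x)=\ell^2xx^T+\delta^2I$. In this proof, norms and ellipsoids refer to $S_0$. For all $v,w$ we have $|w\cdot v|\le(w^TS_0(x)w)^{1/2}|v|_x$. Therefore

$$(w^TS_0(y)w)^{1/2}\le(w^TS_0(x)w)^{1/2}+\ell|w\cdot(y-x)|\le(1+\ell|y-x|_x)(w^TS_0(x)w)^{1/2},$$

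so $S_0\in\mathcal S_\ell^1$. The same inequality gives $\pm\partial_v^jS_0(x)\preceq2(\ell|v|_x)^jS_0(x)$ for $j=1,2$. Higher derivatives vanish.

Take $\delta=c\ell m^{-1/(n-1)}$ with $c$ small. There are unit vectors $x_1,\dots,x_m$ such that, for $j\ne i$, the distance from $x_j$ to the line $\mathbb Rx_i$ exceeds $\delta/\ell$. Then $|x_j-x_i|_{x_i}>1/\ell$. By Lemma 7, the ellipsoids $E_{x_i}(1/(3\ell))$ are disjoint. For $J\subseteq\{1,\dots,m\}$ put

$$h_J(x)=1+\sum_{i\in J}\chi\big(\ell S_0(x_i)^{-1/2}(x-x_i)\big),\qquad S_J=h_JS_0.$$

We check that $S_J$ is admissible, with constants depending only on $n$ and $s$. We have $1\le h_J\le2$, and Lemma 7 gives $|\partial_v^jh_J(x)|\le C(\ell|v|_x)^j$ for $1\le j\le s$.

Put $r=\ell|y-x|_x$. Then $h_J(y)\le h_J(x)+Cr$. This is trivial for $r>1/3$. For $r\le1/3$ it follows by integrating along the segment, where all norms are within a factor 2 of $|\cdot|_x$. Hence

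$$S_J(y)\preceq\min\{2,1+Cr\}(1+r)^2S_J(x)\preceq(1+(C+2)r)^2S_J(x).$$

The norms induced by $S_J$ and $S_0$ agree within a factor $\sqrt2$. Together with Leibniz's rule for (4), this gives $S_J\in\mathcal S_{C\ell}^s$. So $S_J\in\mathcal S_L^s$ when $\ell$ is small.

Let $f_J$ be the function (6) for the field $S_J$ and $g=\phi_{0,\delta^2I}$. By (5), $f_J(x_i)$ depends on $i$ and $J$ only through $h=h_J(x_i)$, which is 2 for $i\in J$ and 1 otherwise. As $\delta\to0$,

$$\frac{f_J(x_i)}{\sqrt\delta}\longrightarrow A(h):=\Big(\frac2{\ell\sqrt h}\Big)^{1/2}\Big(\frac{2\sqrt h}{1+h}\Big)^{\frac{n-1}2}e^{-2/(h\ell^2)}.$$

Fix $\ell$ small enough that also $A(2)>A(1)$. Choosing $J=\{i:\varepsilon_i=1\}$ gives, for large $m$,

$$R_m(\mathcal H(\mathcal S_L^s))\ge\tfrac14\big(A(2)-A(1)\big)\sqrt\delta\ge cm^{-\frac1{2n-2}}.\qquad■$$

## 6. Error Rates with Location-Dependent Variances

The examples follow from the error decomposition used by Ying and Zhou (2007). Constants in this section may also depend on $X$, $Y$ and $\rho$.

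**Proposition 15** *Suppose that, for all $y\in Y$, we have $V(y,0)\le M$ and $V(y,\cdot)$ is $C_\lambda$-Lipschitz on $[-\sqrt{M/\lambda},\sqrt{M/\lambda}]$. Then*

$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})-\mathcal E^*\le2C_\lambda\sqrt{M/\lambda}\;R_m(\mathcal H(\mathcal S))+\mathcal D(\lambda)+\frac1m.$$

**Proof** Comparison with $f=0$ shows that $f_{\mathbf z,\lambda}\in\sqrt{M/\lambda}\,\mathcal H(\mathcal S)$. Symmetrization and (11) then bound $\mathbb E[\mathcal E(f_{\mathbf z,\lambda})-\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})]$ by the first term on the right. For fixed $S$ and $f$ we also have $\mathbb E\,\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})\le\mathcal E(f)+\lambda\|f\|_{K^S}^2+1/m$. Add the two bounds and take the infimum over $S$ and $f$. ■

In both examples, Theorem 5(b) gives $R_m\le C\sqrt{\log m/m}$.

**Proof of Example 1.** For small $b>0$, the field $S=b^2f_\rho^{4/n}I$ lies in $\mathcal A_L^s$. Moreover

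$$\int\phi_{x,S(x)}(u)\,du=\pi^{n/4}b^{n/2}f_\rho(x).$$

Let $g$ equal $\pi^{-n/4}b^{-n/2}$ within distance 1 of $X$, and 0 elsewhere. Then $f(x)=\langle g,\phi_{x,S(x)}\rangle$ satisfies $\|f\|_{K^S}^2\le Cb^{-n}$. A Gaussian tail bound gives $|f-f_\rho|\le Ce^{-c/b^2}$ on $X$.

Recall that $\mathcal E(f)-\mathcal E^*=\|f-f_\rho\|_{L^2_{\rho_X}}^2$. Taking $b^{-2}$ to be a large multiple of $\log(1/\lambda)$ gives the bound on $\mathcal D(\lambda)$. Proposition 15 with $C_\lambda=O(\lambda^{-1/2})$ gives the rate. ■

**Proof of Example 2.** Here $\mathcal E^*=0$ and $\mathcal R(\operatorname{sgn}f)\le\mathcal E(f)$. The function $f_0/t$ shows that $\mathcal D(\lambda)\le Ct^\theta+\lambda t^{-2}$. Hence $\mathcal D(\lambda)=O(\lambda^{\theta/(2+\theta)})$. Apply Proposition 15 with $M=C_\lambda=1$. ■

We have not determined the exact logarithmic factors in Theorem 3, or in Theorem 5(b) when $s\ge\max\{2,n/2\}$. We have also not optimized the dependence of the constants on $n$ and $L$.

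## Appendix A.

This appendix proves three auxiliary statements, all known in closely related forms.

**Proof of (1) and the uGC criterion.** Denote the middle term of (1) by $\Delta_m$. The symmetrization inequalities give $\Delta_m\le2R_m$. They also give $\mathbb E\widehat R_{\mathbf x'}\le2\Delta_m+m^{-1/2}$ for a sample $\mathbf x'$ from any distribution.

Given $\mathbf x$, form $\mathbf x'$ by drawing $m$ indices uniformly with replacement. Let $\zeta_i$ be the sum of the signs attached to the draws of index $i$. The vector $(\zeta_i)$ has the law of $(\varepsilon_i|\zeta_i|)$ with fresh signs. The numbers $\mathbb E|\zeta_i|$ are all equal, and at least $(1-1/m)^{m-1}\ge1/e$. Jensen's inequality yields $\mathbb E\widehat R_{\mathbf x'}\ge\widehat R_{\mathbf x}/e$, which proves (1).

If $\mathcal H$ is uGC, then $\Delta_m\to0$ by boundedness. Conversely, once $\Delta_m\le\eta/2$, the bounded differences inequality bounds the probability of a deviation above $\eta$ by $e^{-m\eta^2/8}$, for every $\mu$. These bounds are summable in $m$. ■

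**Proof of Lemma 9.** Multiply an admissible $u$ by a fixed smooth cutoff that equals 1 on $[-1,1]^n$ and has compact support in $Q$. Extend the product periodically. Its Fourier series $\sum_{\xi\in\mathbb Z^n}c_\xi e^{\mathrm i\pi\xi\cdot w/2}$ satisfies $\sum_\xi(1+|\xi|)^{2s}|c_\xi|^2\le C$.

Fix a Schwartz function $\varphi$ whose Fourier transform is even, takes values in $[0,1]$, equals 1 near 0, and vanishes outside the unit ball. Convolution with $D^n\varphi(D\,\cdot)$ removes the frequencies $|\xi|>D$ and increases no coefficient in modulus. Since the moments of $\varphi$ of positive order vanish, it changes the function by at most $CD^{-s}$. The Cauchy-Schwarz inequality gives

$$Z_G\le CkD^{-s}+C\Big(\sum_{|\xi|\le D}(1+|\xi|)^{-2s}\Big|\sum_{i\in G}\varepsilon_ie^{\mathrm i\pi\xi\cdot w^{G,i}/2}\Big|^2\Big)^{1/2}.$$

Each inner square has expectation $k$. The sum of the weights is at most $CD^{n-2s}$ if $s<n/2$, and at most $C\log(2D)$ otherwise. Take $D=k^{1/n}$. ■

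**Proof of Lemma 12.** For the upper bound we follow the dyadic reduction in Lewko and Lewko (2011). By monotonicity, assume $m=2^q$. For a dyadic interval $D$, let $M_D$ be the maximum of $\varepsilon(J)^2$ over intervals $J\subseteq D$. The maximal form of Hoeffding's inequality gives $\Pr\{M_D>t|D|\}\le2e^{-t/8}$. Hence $\mathbb E(M_D-t|D|)_+\le16|D|e^{-t/8}$.

Assign to an interval $J$ the one or two dyadic intervals $D$ that meet it and satisfy $|J|\le|D|<2|J|$. Within a partition, each $D$ is assigned at most three times. Therefore

$$W_m^2\le8tm+6\sum_D(M_D-t|D|)_+.$$

There are $q+1$ dyadic levels. The choice $t=8\log(q+1)$ gives $\mathbb EW_m^2\le Cm\log(q+1)$.

For the lower bound, call $D$ *good* if $\varepsilon(D)^2\ge\frac18|D|\log q$. Fix an index, and let $D_0\subset\dots\subset D_q$ be the dyadic intervals containing it. The differences $Y_k=\varepsilon(D_{k+1})-\varepsilon(D_k)$ are independent, and $Y_k$ is a sum of $2^k$ signs. For large $q$ and $q/2\le k<q$, the Berry-Esseen theorem gives

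$$\Pr\{Y_k^2\ge2^k\log q\}\ge c(q\log q)^{-1/2}-C2^{-q/4}\ge q^{-2/3}.$$

So with probability at least $1/2$ one of these events occurs, and then $D_k$ or $D_{k+1}$ is good.

Let $U$ be the number of indices covered by good intervals. We have shown that $\mathbb EU\ge m/2$. The maximal good intervals and the remaining singletons form a dyadic partition, so $(W_m')^2\ge\frac18U\log q$. Finally, $\mathbb E\sqrt U\ge\mathbb EU/\sqrt m\ge\sqrt m/2$. ■
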